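# The Set Covering Machine Tolerates Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The set covering machine handles noise through a penalty parameter, but its covering guarantees were proved only for an infinite penalty. We determine what a finite penalty achieves. Suppose that the target is a conjunction (or disjunction) of $r$ out of $n$ features, and that each label is flipped with an input-dependent probability of at most $\eta<1/2$. We show that the unmodified algorithm reaches error $\eta+\epsilon$, under any input distribution, from $O(r^2\ln n\,\ln(1/\epsilon)/\epsilon^3)$ examples, and that no choice of its parameters improves the corresponding rate. We then present an annealed machine that needs only $O(r\ln n/\epsilon^2)$ examples and $r\ln(1/\epsilon)+O(r)$ features. The first bound is optimal among bounds that hold for all $\eta$, and the leading term of the second is optimal unless $NP\subseteq BPP$. The guarantees extend to data-dependent balls in any metric space. Finally, efficient statistical query algorithms need a sample size nearly quadratic in $r$ to get below $\eta$, even when the target itself is almost error-free.

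**Keywords:** Set Covering Machines, Massart Noise, Attribute-efficient Learning, Data-dependent Features, Statistical Queries.

## 1. Introduction

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) adds two things to the covering algorithm of Valiant (1984) and Haussler (1988). Its features may be built from the data, and a feature may misclassify training examples at a price of $p$ each. This penalty is what makes the machine usable on noisy data. Yet the two theorems of that paper which guarantee a good cover both take $p=\infty$. Its risk bound, later revised by Hussain et al. (2007), certifies a good machine once one has been found, but does not say when this will happen. We ask which noise a finite penalty overcomes, and at what cost.

The answer involves the noise model of Sloan (1988) and Massart and Nédélec (2006), in which the probability of a wrong label varies arbitrarily with the input but never exceeds $\eta$. Kearns (1998) showed how to learn conjunctions when this probability is constant. The variable case resisted for much longer. As Diakonikolas et al. (2019) recount, it was open until their work whether a disjunction with 1% of such noise could be learned efficiently even to error 49%. They obtained error $\eta+\epsilon$ for all half-spaces with a decision list of half-spaces, and Chen et al. (2020) did so with a single half-space.

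The sharpest margin bounds (Chandrasekaran et al., 2024, Diakonikolas and Zarifis, 2024) give $\tilde O(rn/\epsilon^2)$ examples for a disjunction of $r$ out of $n$ attributes, whose Euclidean margin is of order $1/\sqrt{rn}$. Boosting is also possible in this model (Diakonikolas et al., 2021). None of these methods returns a disjunction, and we know of no efficient method that has been shown to work from a number of examples linear in $r\ln n$.

We show in Section 5 that the algorithm of 2002 already reaches error $\eta+\epsilon$, with a short disjunction, if $p$ is placed just below $(1-\eta)/\eta$. Section 6 shows that our bound on its rate is tight. That rate is not the best possible, and so Section 3 introduces a machine whose penalty decreases during training and whose choice of features is randomized. It saves a factor of $(r/\epsilon)\ln(1/\epsilon)$ in the number of examples. Section 4 provides what is needed to apply both results to data-dependent balls.

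One may object that $\eta$ is a weak benchmark, since the target can have a much smaller error. For half-spaces, efficient statistical query algorithms cannot beat it (Nasser and Tiegel, 2022), but disjunctions might be easier. We answer this in part in Section 6: the sample size that these algorithms need jumps from $O(r)$ to at least $r^{2-o(1)}$ as the required error crosses $\eta$.

## 2. Small Penalties Versus Large Penalties

We treat disjunctions throughout. Conjunctions follow by complementing the labels and the features. A feature is identified with the set on which it outputs 1, so that a machine is a union of features.

Neither obvious choice of penalty works, even with unlimited data. Take four equally likely points, let the target consist of the first three, and flip each label with probability $0.01$. The features are those three singletons and the whole space. With $p=1$, which greedily minimizes the error, the whole space is chosen first. With $p>99$, every feature has negative usefulness, and nothing new is added after the first step. The error exceeds $1/4$ in both cases.

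Now choose $p$ so that $1/(1+p)=\eta+\tau$ for a small $\tau>0$. Every part of the target then has positive usefulness, and every part of its complement has negative usefulness. If the target is a union of $r$ features, each greedy step removes at least a fraction $1/r$ of the usefulness remaining in the target. So the target is soon almost covered, and the error rate on the uncovered region is essentially at most $\eta$. Irrelevant features may well be chosen on the way. However, a region of nonnegative usefulness has error rate at most $\eta+\tau$, so they do no harm.

The same asymmetric weighting appears in the loss of Bylander (1994), and Diakonikolas et al. (2019) also remove regions of low error one at a time. What remains is to find out how much data this process needs.

## 3. The Annealed Set Covering Machine

Training examples $(x_j,y_j)$ are drawn independently from a distribution on $X\times\{0,1\}$ with input marginal $\mu$. Let $\pi(x)=P(y=0\mid x)$. Fix $\eta\in[0,1/2)$ and put

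$$\gamma=1-2\eta,\qquad a=\pi-\eta,\qquad b=1-\pi-\eta=\gamma-a .$$

For a function $f$ and a set $D$, write $f(D)=\int_D f\,d\mu$ and $f^+=\max(f,0)$. The generalization error of the machine that outputs 1 on $C$ satisfies

$$\mathrm{er}(C)=\eta+a(C)+b(X\setminus C). \tag{1}$$

**Definition 1** *The distribution has* Massart noise *of rate $\eta$ with target $T$ if $\pi\le\eta$ on $T$ and $\pi\ge1-\eta$ outside $T$.*

Our two main upper bounds do not require this condition. They depend on the following quantity.

**Definition 2** *The* defect *of features $T_1,\dots,T_r$, not necessarily distinct, is $\Delta=\alpha+\beta$, where*

$$\alpha=\sum_{i=1}^r a^+(T_i),\qquad \beta=b^+\Big(X\setminus\bigcup_i T_i\Big).$$

Under Massart noise with target $T$ we have

$$\Delta\le\sum_i\mu(T_i\setminus T)+\mu\Big(T\setminus\bigcup_iT_i\Big), \tag{2}$$

so $\Delta=0$ when $T=\bigcup_iT_i$.

Let $\mathcal H$ be a set of $n\ge2$ features. The algorithm **BuildSCM** of Marchand and Shawe-Taylor starts from $C_0=\emptyset$. At step $k$, the *usefulness* of $h\in\mathcal H$ is the number of positive examples in $h\setminus C_{k-1}$ minus $p$ times the number of negative ones. The algorithm picks a most useful feature $h_k$ and sets $C_k=C_{k-1}\cup h_k$. It halts after $s$ steps, or once all positive examples are covered. For finite $p$, it equivalently maximizes $U_\theta(h\setminus C_{k-1})$, where

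$$U_\theta(D)=\sum_{j:\,x_j\in D}(y_j-1+\theta),\qquad \theta=\frac1{1+p}.$$

Ties are broken arbitrarily. As in the original listing, a chosen feature remains eligible, with usefulness zero, and we count a repetition as a step. A run that halts early can therefore be padded to $s$ greedy steps without changing its output.

We make two changes. First, the penalty falls from about $(1-\eta)/\eta$ to 1 during the run. This adapts the distorted greedy method of Harshaw et al. (2019). Second, each step reads fresh examples and draws its feature from weights that carry over the evidence of the earlier steps. The weight update is the one analyzed by Cesa-Bianchi et al. (2007). Gupta et al. (2021) draw sets from multiplicative weights in a related way for noise-free online set cover.

**Algorithm AnnealSCM**$(S,\mathcal H,r,\eta,\epsilon,\delta)$

**Input:** A sequence $S$ of examples, a set $\mathcal H$ of $n$ features, an integer $r\ge1$, and numbers $\eta$, $\epsilon\in(0,\gamma]$ and $\delta\in(0,1/2]$.

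**Output:** A disjunction of at most $s=\lceil r\ln(8\gamma/\epsilon)\rceil$ features.

**Initialization:** Let $C_0=\emptyset$ and $w(h)=1$ for all $h\in\mathcal H$. For $0\le k\le s$ put

$$\sigma=\sqrt{\frac{\epsilon}{8\gamma}},\qquad z_k=\sigma+(1-\sigma)e^{-(s-k)/(2r)},\qquad \kappa_k=z_k^2,$$

$$M=\frac2\epsilon\ln\frac n{\delta^2},\qquad m_k=\Big\lceil\frac{2M}{\gamma\sigma z_k}\Big\rceil,\qquad \lambda_k=\frac M{m_k}.$$

For $k=1,\dots,s$ do:

1. Let $g_k(1)=\eta+\kappa_k(1-\eta)$ and $g_k(0)=-(1-\eta+\kappa_k\eta)$. The current penalty is thus $-g_k(0)/g_k(1)$.
2. Take the next $m_k$ examples of $S$, and mark one of them uniformly at random.
3. For each example $(x,y)$ of this batch, in order:
   - if it is marked, first draw $h_k$ with probability proportional to $w$;
   - multiply $w(h)$ by $1+\lambda_kg_k(y)$ for every $h$ such that $x\in h\setminus C_{k-1}$.
4. Let $C_k=C_{k-1}\cup h_k$.

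Return $C_s$.

The algorithm makes one pass over the data and evaluates each feature once per example.

## 4. Data-dependent Balls

In a metric space, Marchand and Shawe-Taylor build a feature from two examples, a *center* and a *border*, whose distance gives the radius. The feature is the ball if the center is positive, and the complement of the ball otherwise. We use only the fact that it is a measurable function of an ordered pair of labelled examples. Thus $m$ examples give at most $m^2$ features.

Noise now affects the features as well, since a needed center may carry the wrong label. The next lemma shows that this costs only a constant factor in the sample size.

**Definition 3** *A target $T$ is $(r,t,\delta)$-coverable under $\mu$ if, with probability at least $1-\delta$, a noise-free sample of size $t$ is correctly classified by a disjunction of $r$ of its data-dependent balls.*

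**Lemma 4** *Suppose that the distribution has Massart noise with an $(r,t,\delta)$-coverable target, where $t\ge4r$ and $\delta\le1/2$. With probability at least $1-2\delta-e^{-t/2}$, the balls built from $4t$ noisy examples include $r$ features of defect at most $8r\ln(t/\delta)/t$.*

**Proof** Generate the noise from independent uniform variables $\xi_j\in[0,1]$, flipping label $j$ when $\xi_j$ is below the flip probability at $x_j$. By Hoeffding's inequality, at least $t$ indices have $\xi_j\ge1/2$, except with probability $e^{-t/2}$. These indices are independent of the inputs, so the first $t$ of them form a noise-free sample from $\mu$. Except with probability $\delta$, some $r$ balls $T_1,\dots,T_r$ of this sample classify it correctly.

We now use the argument of Littlestone and Warmuth (1986). Consider a set determined by $l\le t/2$ specified examples. The probability that it has measure above $u$ and avoids the other examples is at most $e^{-ut/2}$. For $u=2l\ln(t/\delta)/t$, the sum over all $t^l$ choices is $\delta^l$. Apply this to the sets $T_i\setminus T$ with $l=2$, and to $T\setminus\bigcup_iT_i$ with $l=2r$. Since $\delta^2+\delta^{2r}\le\delta$, the claim follows from (2). ■

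## 5. Performance Assessment

We begin with the unmodified algorithm.

**Theorem 5** *Let $\mathcal H$ be a fixed set of $n$ features, or the data-dependent balls of the training set, in which case put $n=m^2$. Let $0<\lambda\le\gamma/3$. Run* **BuildSCM** *on $m$ examples with $1/(1+p)=\eta+2\lambda$ and $s=\lceil6r\ln(1/\lambda)\rceil$, and put $\Lambda=s\ln(en)+\ln(4/\delta)$. With probability at least $1-\delta$,*

$$\mathrm{er}(C_s)\le\eta+4\lambda+\frac{5\Delta}\lambda+\frac{9r\Lambda}{\lambda^2m},$$

*where $\Delta$ is the smallest defect of any $r$ features of $\mathcal H$.*

**Proof** Write $\nu_t(D)=t\mu(D)-a(D)$ and $\theta=\eta+2\lambda$. For a fixed $D$, the variable $U_\theta(D)$ is a sum of $m$ independent terms in $[\theta-1,\theta]$. Each has mean $\nu_{2\lambda}(D)$ and second moment at most $\mu(D)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, Markov's inequality applied to $e^{\pm\lambda U_\theta(D)}$ gives

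$$\Big|\frac{U_\theta(D)}m-\nu_{2\lambda}(D)\Big|\le\lambda\mu(D)+\frac{\ln(4n^s/\delta)}{\lambda m}$$

except with probability $\delta/(2n^s)$.

There are at most $2n^s$ sets $h\setminus C$ in which $h$ is a feature and $C$ is a union of fewer than $s$ features. For balls, fix the indices of the at most $2s$ examples that define such a set, and condition on those examples. Their terms add at most $2s/m\le s/(\lambda m)$ to the deviation. So with probability at least $1-\delta$, all these sets satisfy

$$\nu_\lambda(D)-\zeta\le\frac{U_\theta(D)}m\le\nu_{3\lambda}(D)+\zeta,\qquad\zeta=\frac\Lambda{\lambda m}. \tag{3}$$

Let $T_1,\dots,T_r$ have defect $\Delta$. Put $v=(3\lambda-a)^+$, $V_k=v(X\setminus C_k)$ and $\Gamma=\Delta+2r\zeta$. Considering $a\le0$ and $a>0$ separately, and using $3\lambda\le\gamma\le1$, we have pointwise

$$\lambda-a\ge v/3-a^+,\qquad v\le b^+,\qquad3\lambda b\le v+a^+. \tag{4}$$

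The first two inequalities give

$$\sum_i\nu_\lambda(T_i\setminus C_{k-1})\ge\frac{V_{k-1}-\beta}3-\alpha .$$

Let $D_k=h_k\setminus C_{k-1}$. Since $h_k$ is at least as useful as each $T_i$, (3) yields

$$V_{k-1}-V_k\ \ge\ \nu_{3\lambda}(D_k)\ \ge\ \frac{V_{k-1}}{3r}-\frac\Gamma r. \tag{5}$$

As $V_0\le1$, it follows that $V_s\le e^{-s/(3r)}+3\Gamma\le\lambda^2+3\Gamma$. Applying the third inequality of (4) inside $\bigcup_iT_i$, we get

$$b(X\setminus C_s)\le\beta+\frac{V_s+\alpha}{3\lambda}\le\frac\lambda3+\frac{4\Gamma}{3\lambda}.$$

The sets $D_k$ partition $C_s$, so (5) also gives $\nu_{3\lambda}(C_s)\ge-s\Gamma/r$. Since $s/r\le6\ln(1/\lambda)+1\le3/\lambda$, we obtain $a(C_s)\le3\lambda+3\Gamma/\lambda$. Substituting both bounds in (1) completes the proof. ■

Suppose now that the noise is Massart and that the target is a union of $r$ features. For fixed $\delta$, Theorem 5 gives error $\eta+\epsilon$ from $O(r^2\ln n\ln(1/\epsilon)/\epsilon^3)$ examples. Equivalently, for small $\rho=r^2\ln n/m$, the error is

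$$\eta+O\big((\rho\ln(1/\rho))^{1/3}\big). \tag{6}$$

The annealed machine does better. In the next theorem we assume $P(y=0)\ge\eta$, since otherwise the constant classifier 1 already has error below $\eta$.

**Theorem 6** *Let $\mathcal H$ be fixed and contain $r$ features of defect $\Delta$, and suppose that $P(y=0)\ge\eta$. Then* **AnnealSCM** *reads at most $100\,r\ln(n/\delta^2)/\epsilon^2$ examples. With probability at least $1-\delta$ over $S$,*

$$\mathbb E[\mathrm{er}(C_s)\mid S]\le\eta+\epsilon+\frac{2s}r\Delta,$$

*where the expectation is over the random choices of the algorithm.*

**Proof** We have $z_k\ge e^{-(s-k)/(2r)}$ and $e^{(s-1)/(2r)}\le1/\sigma$. Summing a geometric series gives $\sum_{k=1}^s1/z_k\le(2r+1)/\sigma$. Hence

$$\sum_{k=1}^sm_k\le s+\frac{2M(2r+1)}{\gamma\sigma^2}=s+\frac{32(2r+1)\ln(n/\delta^2)}{\epsilon^2},$$

which is within the stated bound.

Next we compare the chosen features with the features $T_1,\dots,T_r$ of defect $\Delta$. Note that $|g_k|\le1$, $\lambda_k\le1/2$ and $\mathbb E[g_k(y)\mid x]=\kappa_kb(x)-a(x)$. Put

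$$u_k(h)=(\kappa_kb-a)(h\setminus C_{k-1}),\qquad\mu_k(h)=\mu(h\setminus C_{k-1}).$$

Let $q_j$ denote the normalized weights just before example $j$, and define

$$G=\sum_{k=1}^s\frac1{m_k}\sum_{j\in\text{batch }k}\ \sum_hq_j(h)u_k(h),\qquad G_i=\sum_{k=1}^s\big(u_k(T_i)-2\lambda_k\mu_k(T_i)\big).$$

Condition on the algorithm's random seeds and on the examples that precede an example $j$ of batch $k$. This example multiplies the total weight $W=\sum_hw(h)$ by a factor of mean $1+\lambda_k\sum_hq_j(h)u_k(h)$. Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, it multiplies $1/w(T_i)$ by a factor of mean at most $1-\lambda_ku_k(T_i)+2\lambda_k^2\mu_k(T_i)$. Using $1+u\le e^u$ and $\lambda_km_k=M$, induction over the examples shows that the final weights satisfy

$$\mathbb E\big[We^{-MG}\big]\le n,\qquad\mathbb E\big[e^{MG_i}/w(T_i)\big]\le1 .$$

As $w(T_i)\le W$, the Cauchy–Schwarz inequality gives $\mathbb E\,e^{M(G_i-G)/2}\le\sqrt n$. By Jensen's inequality, the variable $Z=\mathbb E[\frac1r\sum_iG_i-G\mid S]$ also satisfies $\mathbb E\,e^{MZ/2}\le\sqrt n$. Markov's inequality now gives

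$$P(Z>\epsilon/2)\le\sqrt n\,e^{-M\epsilon/4}=\delta. \tag{7}$$

We turn to a lower bound on the $G_i$. Let $c_k=\kappa_k-2\lambda_k/\gamma$. From $z_k-z_{k-1}\le(z_k-\sigma)/(2r)$ and $2\lambda_k\le\gamma\sigma z_k$ we get

$$0\le r(\kappa_k-\kappa_{k-1})\le z_k(z_k-\sigma)\le c_k .$$

Moreover, $a+b=\gamma$ and $b\ge b^+-a^+$, so pointwise

$$\kappa_kb-a-2\lambda_k=c_kb-(1+2\lambda_k/\gamma)a\ \ge\ c_kb^+-(1+\kappa_k)a^+\ \ge\ c_kb^+-2a^+ .$$

Integrate over $T_i\setminus C_{k-1}$ and sum over $i$ and $k$. Since $\sum_ib^+(T_i\setminus C_{k-1})\ge b(X\setminus C_{k-1})-\beta$ and $\kappa_s-\kappa_0\le1$, this gives

$$\frac1r\sum_iG_i\ \ge\ \sum_{k=1}^s(\kappa_k-\kappa_{k-1})\,b(X\setminus C_{k-1})-\beta-\frac{2s}r\alpha. \tag{8}$$

Finally, consider the potential $\Phi_k=a(C_k)+\kappa_kb(X\setminus C_k)$. Its increments are

$$\Phi_k-\Phi_{k-1}=(\kappa_k-\kappa_{k-1})\,b(X\setminus C_{k-1})-u_k(h_k).$$

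Given $S$ and the earlier random choices, $h_k$ is distributed as the average of the $q_j$ over batch $k$. Hence $\mathbb E[\sum_ku_k(h_k)\mid S]=\mathbb E[G\mid S]$. Together with (8) and $s\ge r$, this yields

$$\mathbb E[\Phi_s\mid S]\le\Phi_0+Z+\frac{2s}r\Delta .$$

Since $\kappa_s=1$, equation (1) gives $\Phi_s=\mathrm{er}(C_s)-\eta$. Since $z_0\le2\sigma$ and $b(X)=P(y=1)-\eta\le\gamma$, we have $\Phi_0\le4\sigma^2\gamma=\epsilon/2$. The theorem follows from (7). ■

Reruns on the same data turn this into a guarantee for a single machine.

**Corollary 7** *Suppose that the noise is Massart of rate $\eta$ and that the target is a union of $r$ out of $n$ fixed features. Let $\epsilon\le\gamma$ and $\delta\le1/2$. From $O\big((r\ln(n/\delta)+\ln(1/\epsilon))/\epsilon^2\big)$ examples, one can find in polynomial time a constant classifier or a disjunction of at most $\lceil r\ln(8\gamma/\epsilon)\rceil$ features whose error is at most $\eta+3\epsilon$ with probability at least $1-3\delta$.*

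**Proof** Run **AnnealSCM** independently $\lceil(2/\epsilon)\ln(1/\delta)\rceil$ times on the same $S$, and add the two constant classifiers to the outputs. On the event of Theorem 6, Markov's inequality shows that each run has error at most $\eta+2\epsilon$ with probability at least $\epsilon/(\eta+2\epsilon)\ge\epsilon/2$. If $P(y=0)<\eta$, a constant classifier is at least as good. So, except with probability $2\delta$, some candidate has error at most $\eta+2\epsilon$. By Hoeffding's inequality, $O(\epsilon^{-2}\ln(1/(\epsilon\delta)))$ further examples select a candidate within $\epsilon$ of the best, except with probability $\delta$. ■

If $\eta$ is unknown, the same selection can be made over all admissible multiples of $\epsilon$ in its place, at the cost of a further $\epsilon$ in the error.

For balls, we find that whatever the SCM can cover with few features in the absence of noise, it can also learn under Massart noise. No assumption on the dimension of the space is involved.

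**Corollary 8** *Under the assumptions of Lemma 4, let $m=8t$. Each of the following holds with probability at least $1-3\delta-e^{-t/2}$.*

1. *If $\lambda=(r^2\ln^2(m/\delta)/m)^{1/3}$ is at most $\gamma/3$, then* **BuildSCM** *with data-dependent balls and the parameters of Theorem 5 has error at most $\eta+O(\lambda)$.*
2. *If $\epsilon=20\sqrt{r\ln(m/\delta)/m}$ is at most $\gamma$ and $P(y=0)\ge\eta$, then* **AnnealSCM**, *run on one half of the sample with the balls of the other half, has mean error at most $\eta+O(\epsilon)$.*

**Proof** In the first case, Lemma 4 gives $\Delta=O(\lambda^3)$, and $r\Lambda/m=O(\lambda^3)$. Apply Theorem 5. In the second, condition on the half that supplies the balls and apply Theorem 6. It needs at most $m/2$ examples because $n\le m^2$. Lemma 4 gives $\Delta=O(\epsilon^2)$, so $s\Delta/r=O(\epsilon)$. ■

## 6. Lower Bounds

Known results show that Theorem 6 leaves little room. When the flip probability is exactly $\eta$ everywhere, error $\eta+\epsilon$ means distance $\epsilon/\gamma$ from the target. For small $\epsilon/\gamma$, this requires $\Omega(V/(\gamma\epsilon))$ examples for a class of VC dimension $V$ (Simon, 1996). Disjunctions of $r$ out of $n$ attributes have $V\ge r\lfloor\log_2(n/r)\rfloor$ (Littlestone, 1988). Taking $\gamma$ proportional to $\epsilon$ and $n\ge r^2$, no bound valid for all $\eta$ can be of smaller order than $r\ln n/\epsilon^2$.

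As for size, take a set cover instance with $N$ elements, and let these elements form the target. Give each of them mass $1/(2N)$, give the remaining mass to a point in no set, and add uniform noise. For $\epsilon=\gamma/(4N)$, any union with error at most $\eta+\epsilon$ is a cover. Approximating set cover within $(1-c)\ln N$ is NP-hard for each $c>0$ (Dinur and Steurer, 2014). So no polynomial-time learner can guarantee $(1-c)r\ln(1/\epsilon)$ features unless $NP\subseteq BPP$.

We now show that (6) is the true rate of **BuildSCM**. The cause is the reuse of data. Early steps remove the points whose labels happen to look good, and the points left behind then count against many relevant features at once. The grid below is a version of the example of Johnson (1974) on which greedy covering is slow.

**Theorem 9** *For each $\eta\in(0,1/2)$ there are $c,\rho_0>0$ with the following property. Let $r\ge11$, $n\ge(r\ln m)^2$ and $0<\rho=r^2\ln n/m\le\rho_0$. There is a distribution on $n$ Boolean attributes, with Massart noise of rate $\eta$, whose target is a disjunction of at most $r$ attributes, and for which the following holds with probability at least $0.99$ over $m$ examples. For every $p\in[0,\infty]$ and every $s\ge1$,* **BuildSCM** *on these attributes, with or without their negations, has error at least $\eta+c(\rho\ln(1/\rho))^{1/3}$.*

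**Proof** All limits are taken along an arbitrary sequence of admissible parameters with $\rho\to0$, and constants depend only on $\eta$. Let $2c_0$ be the probability that a normal variable of mean 1 and variance $\eta(1-\eta)$ is at most $-1$. Put

$$k=\lfloor r/11\rfloor,\qquad L=\lfloor\tfrac16\log_2(1/\rho)\rfloor,\qquad d=\lfloor\tfrac12\log_2n\rfloor,\qquad J=kLd,$$

$$B=\frac7{\gamma c_0},\quad A=20\Big(4+\frac3\gamma+B\Big),\quad\epsilon=\Big(\frac{kJ}{A^2Bm}\Big)^{1/3},\quad\tau=A\epsilon,\quad Q=\frac{m\epsilon}k .$$

Then $\epsilon=\Theta((\rho\ln(1/\rho))^{1/3})$, $J=B\tau^2Q$, $L\to\infty$ and $L2^L\tau\to0$.

The space $X$ consists of the following points.

- A grid with $8k$ rows and with $k$ columns at each level $\ell=1,\dots,L$. A cell of level $\ell$ has mass $2^{-\ell}\epsilon/(8k^2)$ and is always labelled 1.
- A point $o$ of mass $3\epsilon$, always labelled 0.
- Points $v_1,\dots,v_k$, each of mass $3\epsilon/(\gamma k)$.
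- A set $W$ of $J$ points, each of mass $1/(\tau^2m)$. It is split into blocks of $d$ points, one block per column.
- Points $e_1,e_2$, which share the remaining mass equally.

Points of the last three kinds are labelled 1 with probability $1-\eta$. The mass outside $\{e_1,e_2\}$ is at most $\tau/20$.

The relevant features are the rows, the singletons $\{e_1\}$ and $\{e_2\}$, and the sets $F_i=\{v_i\}\cup W$. There are $9k+2\le r$ of them, and their union is the target $X\setminus\{o\}$. The other features are $X$ itself and the *decoys*. A decoy is a column together with any subset of its block. In all there are at most $kL2^d+r+1\le n$ features. Pad them with empty sets, and represent each point by its vector of feature values. The negation of a feature is either empty or contains $o$.

The target is optimal at every point and has error at least $\eta-2\epsilon$. Covering $o$ adds $3\epsilon$ to this error, and so does missing all the $v_i$. It suffices to show that every run does one or the other.

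Write $U_*=U_{\eta+\tau}$. With probability tending to one, all of the following hold.

1. Each column of level $\ell$ holds at least $\frac342^{-\ell}Q$ examples, and each row holds at most $\frac142^{-\ell}Q$ examples at level $\ell$.
2. Each $v_i$ holds at least $Q$ examples, and $U_*(v_i)\le6\tau Q/\gamma$.
3. Both $U_*(e_i)$ are at least $\tau m/4$, and at most $\tau m/10$ examples lie outside $\{e_1,e_2\}$.
4. We have $\sum_{w\in W}|U_*(w)|\le LJ/\tau$.
5. At least $c_0J$ points $w\in W$ have $U_*(w)\le-1/\tau$.

Indeed, Chebyshev's inequality and a union bound show that the first three fail with probabilities $O(kL2^L/Q)=O(2^L\tau^2)$, $O(k/(\tau^2Q))=O(1/L)$ and $O(1/(\tau^2m))=O(1/J)$ respectively. For $w\in W$, the variable $\tau U_*(w)$ has mean 1 and variance at most 1, so Markov's inequality gives the fourth. This variable is a sum of independent terms bounded by $\tau$. Its variance tends to $\eta(1-\eta)$, and its covariance with any other $\tau U_*(w')$ tends to zero. By the bivariate central limit theorem, the exchangeable events in the fifth statement have probabilities tending to $2c_0$ and pairwise covariances tending to zero. Since $J\to\infty$, Chebyshev's inequality gives the fifth.

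Fix a sample with these five properties, and let $\theta=1/(1+p)$.

Suppose first that $\theta\ge\eta+\tau$. Since $U_\theta$ increases with $\theta$, property 3 gives $U_\theta(e_i)\ge\tau m/4$ and

$$U_\theta(X)\ge U_\theta(e_1)+U_\theta(e_2)-\tau m/10 .$$

This exceeds both $U_\theta(e_i)$, and every other feature that avoids $o$ has $U_\theta\le\tau m/10$. Hence the first feature chosen contains $o$.

Now let $\theta<\eta+\tau$, and consider a run that never covers $o$. We show that it never chooses an $F_i$. Rows always have nonnegative usefulness, so no feature of negative usefulness is chosen. For $p=\infty$ this settles the matter, because property 2 forces each $v_i$ to hold a negative example. For finite $p$, we measure usefulness by $U_\theta$. Until some $F_i$ is chosen, properties 2 and 4 bound the usefulness of each $F_i$ by

$$(6/\gamma+LB)\tau Q-(\eta+\tau-\theta)Q. \tag{9}$$

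The first term is $o(2^{-L}Q)$, so (9) is negative when $\theta\le\eta/2$.

There remains the range $\eta/2<\theta<\eta+\tau$. Suppose that no row and no $F_i$ has yet been chosen, and that some column is uncovered. Let $\ell$ be the lowest level of such a column. By property 1, this column has usefulness at least $\frac34\theta2^{-\ell}Q$. This exceeds (9). It also exceeds the usefulness of each row, which is at most $\frac12\theta2^{-\ell}Q$. So all columns are covered by decoys before any row or any $F_i$ is chosen.

A most useful decoy contains every uncovered point of its block with $U_\theta>0$, and none with $U_\theta<0$. Once all columns are covered, the uncovered part of $W$ therefore contains no point with $U_\theta>0$. It still contains all the points of property 5, and later decoys do not remove them. From then on the usefulness of each $F_i$ is at most

$$\frac{6\tau Q}\gamma-\frac{c_0J}\tau=-\frac{\tau Q}\gamma<0 .$$

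Thus no $F_i$ is ever chosen, and all the $v_i$ are missed. ■

Finally, we return to the benchmark $\eta$. A statistical query algorithm with *sample size* $m$ submits functions $\phi(x,y)\in[0,1]$. If $\phi$ has mean $u$, the algorithm may receive any number within $\max(1/m,\sqrt{u(1-u)/m})$ of $u$. This is the VSTAT model of Feldman et al. (2017).

Two such queries estimate $\nu_{2\lambda}(D)$ within $\lambda\mu(D)+1/(\lambda m)$, which gives (3) with $\Lambda=1$. By the proof of Theorem 5, error $\eta+\epsilon$ is therefore reached with $O(ns)$ queries and sample size $O(r/\epsilon^3)$. Going below $\eta$ is much more expensive, whatever kind of classifier is returned.

**Theorem 10** *Fix $0<\epsilon<\eta<1/2$ and $\xi\in(0,1)$. Let $r$ be a large prime and $n=r^2$. Consider an algorithm that makes at most $2^{r^{\xi/3}}$ statistical queries with sample size $m=r^{2-\xi}$. There is a distribution on $n$ Boolean attributes, with Massart noise of rate $\eta$, whose target is a disjunction of $r$ attributes and has error at most $\epsilon$, and for which valid answers lead the algorithm to an error of at least $\eta-\epsilon$ with probability at least $0.99$.*

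**Proof** Put $t=\epsilon/2$, $\eta'=\eta-t$ and $c=\eta'(1-\eta)/(\eta(1-\eta'))<1$. Choose a constant $K$ with $e^{-K(1-c)}\le\min(t,\eta\eta'/2)$, and let $q=K/r$. Under a reference distribution $P_0$, the label is 0 with probability $\eta'$ and each attribute is 1 with probability $q$, all independently.

For a set $I$ of $r$ attributes, define $P_I$ as follows. Draw $y$ as before, and then draw a multiplier $\omega$.

- If $y=0$, let $\omega=1/t$ with probability $t$, and $\omega=0$ otherwise.
- If $y=1$, let $\omega=1/t$ with probability $ct$, and $\omega=(1-c)/(1-ct)$ otherwise.

In both cases $\omega$ has mean 1. The attributes are then independent, and equal 1 with probability $\omega q$ in $I$ and $q$ outside $I$.

If some attribute in $I$ is 1, the odds of label 0 are at most $\eta't/((1-\eta')ct)=\eta/(1-\eta)$. If none is, the odds of label 1 are at most $e^{-K(1-c)}/(\eta'(1-t))\le\eta$. So $P_I$ has Massart noise of rate $\eta$, with the disjunction of $I$ as its target. The error of this target is at most $t+e^{-K(1-c)}\le\epsilon$.

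Let $f_I=dP_I/dP_0-1$. If $|I\cap I'|=i$, then in $L^2(P_0)$

$$\langle f_I,f_{I'}\rangle=\mathbb E(1+R)^i-1,\qquad R=\frac{q(\omega-1)(\omega'-1)}{1-q},$$

where $\omega$ and $\omega'$ are independent copies given $y$. Since $\mathbb ER=0$ and $|R|=O(1/r)$, this inner product is $O(i^2/r^2)$ in absolute value.

Index the attributes by $\mathbb F_r^2$, and let $I$ range over the graphs of the $r^{j+1}$ polynomials of degree at most $j=\lceil r^{\xi/3}\rceil$. Distinct graphs share at most $j$ points. Hence $\|f_I\|^2=O(1)$, and $|\langle f_I,f_{I'}\rangle|\le1/(4m)$ for $I\ne I'$ and large $r$.

We finish with the correlation argument of Feldman et al. (2017). Let a query $\phi$ have means $u_0$ and $u_I$ under $P_0$ and $P_I$. Suppose that $u_0$ is an invalid answer for $N\ge1$ of the sets $I$. For each of them,

$$u_0(1-u_0)\le u_I(1-u_I)+|u_I-u_0|\le2m(u_I-u_0)^2 .$$

Since $u_I-u_0=\langle\phi-u_0,f_I\rangle$ and $\|\phi-u_0\|^2\le u_0(1-u_0)$, the Cauchy–Schwarz inequality gives

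$$\frac{N^2}{2m}\le\Big\|\sum_I\operatorname{sign}(u_I-u_0)f_I\Big\|^2\le O(N)+\frac{N^2}{4m},$$

where the sum is over those $N$ sets. Therefore $N=O(m)$.

Fix the random choices of the algorithm and answer every query by its mean under $P_0$. Treat the error of the output as one more query. Its mean under $P_0$ is at least $\eta'$. For all but $O(m2^j)=o(r^{j+1})$ sets $I$, every answer is valid for $P_I$, and the error under $P_I$ is at least $\eta'-m^{-1/2}\ge\eta-\epsilon$. Averaging over the random choices gives the required $I$. ■

## 7. Conclusion and Outlook

The penalty of the set covering machine acts as a bound on the noise: a penalty $p$ handles Massart noise of rate slightly below $1/(1+p)$. With the penalty set in this way, the original algorithm learns sparse conjunctions and disjunctions to an error near the noise rate under every input distribution, and we have determined its rate of convergence. Annealing the penalty and randomizing the choice of features make the sample size linear in $r\ln n$. The size of the machine then matches, to leading order, the guarantee for noise-free greedy covering.

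Two questions are left open. Theorem 10 does not exclude an efficient algorithm that beats $\eta$ by a constant with a larger polynomial number of examples. Also, our comparison of the two machines concerns the worst case, and we have run no experiments. It would be useful to know whether the failure found in Theorem 9 occurs on natural data with strongly overlapping features.
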